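\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tcal}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{An Iteratively Reweighted Method with Asymptotically Fewest Random Measurements for Locating Large Entries on the $\ell_p$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the leading constant in the number of nonadaptive random linear measurements needed to locate the large entries of a vector $\bx\in\R^n$ with $\|\bx\|_p^p\le r$, for each fixed $p\in(0,2]$. Call an entry significant if $|x_i|^p\ge r/k$, and let $k\to\infty$ and $n/k\to\infty$. The task is to return, with high probability for each fixed $\bx$, a list of $O(k)$ indices that misses $o(k)$ significant entries. We prove that the threshold is $p\,k\log(n/k)$. If the number of measurements is smaller by a fixed factor, then every matrix distribution and every decoder fail. If it is larger by a fixed factor, then an iteratively reweighted thresholding method with a banded Gaussian matrix succeeds in polynomial time. When $k=n^{o(1)}$, no significant entry need be missed. As a consequence, for $m$ measurements with $\log n\ll m=n^{o(1)}$, the least $\ell_\infty$ error attainable with high probability is asymptotic to $\frac12(pr\log(n/m)/m)^{1/p}$.
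\end{abstract}

{\small\textbf{\textit{Keywords---}} nonconvex $\ell_p$ ball, sparse recovery, iterative reweighting, spatial coupling, heavy hitters}

\section{Introduction}

The ball $\Omega=\{\bx\in\R^n\mid\|\bx\|_p^p\le r\}$ with $p\in(0,1)$ is a standard model for compressible signals and a common constraint in sparse regression. Wang, Yang and Jiang~\cite{WYJ} minimize a smooth function over $\Omega$ by iterative reweighting and show that the cluster points are stationary. Their recovery experiments suggest that taking $p<1$ allows an efficient method to succeed with fewer observations. This raises two questions that a stationarity result cannot answer. How few observations suffice on the $\ell_p$ ball? Can an efficient method manage with that few?

Earlier work gives partial answers. With an i.i.d.\ Gaussian matrix and small $k/n$, $\ell_1$ minimization needs about $2k\log(n/k)$ measurements to recover a $k$-sparse vector~\cite{DT}. For $p\le1$, the worst-case $\ell_2$ error of $\ell_1$ methods on $\Omega$ with $m$ such measurements is asymptotic to
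\begin{equation}\label{eq:l1}
r^{1/p}\big(2\log(n/m)/m\big)^{1/p-1/2}
\end{equation}
when first $n\to\infty$ and then $m/n\to0$~\cite{DJMM}. Global $\ell_p$ minimization recovers all $k$-sparse vectors from $O(k+pk\log(n/k))$ measurements~\cite{CS}, and this order is optimal for that decoder~\cite{FPRU}; see~\cite{SY} for its stability. These guarantees require the global solution of a nonconvex program. In the sketching literature, locating the entries with $|x_i|^p\ge r/k$ is the $\ell_p$ heavy hitters problem. It can be solved efficiently with $O(k\log n)$ measurements~\cite{CCF,JST}. Lower bounds for it and for related recovery guarantees are known up to unspecified constants~\cite{DIPW,JST,PW11,PW12}. We know of no earlier determination of the leading constant for $p<1$, even without a limit on computation.

We show that the constant is $p$, and that it can be approached in polynomial time. The measurements are divided into overlapping groups along a chain. At each iteration, every group is weighted by the reciprocal of its residual energy, and the thresholds are recomputed from these weights. The groups at the ends of the chain see fewer coordinates and are decoded first. This lowers the residuals of their neighbors, and the improvement travels along the chain.

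Such matrices are called spatially coupled. They come from coding theory~\cite{KRU} and have been combined with message passing in compressed sensing~\cite{KMSSZ,DJM} and in sparse superposition codes~\cite{RHV}. Inverse-variance weights appear in those works, which use a known signal distribution. Our method is a form of iterative hard thresholding~\cite{BD}, and it is analyzed for an arbitrary fixed vector. Lemma~\ref{lem:sat} is in the spirit of the potential arguments of~\cite{DJM,YJNP}. The lower bound superposes sparse vectors at geometrically decreasing scales, an idea of Do~Ba, Indyk, Price and Woodruff~\cite{DIPW} also used in~\cite{JST}. We let the number of scales tend to infinity, which avoids any loss in the constant.

The contributions are as follows. Throughout, $p$ is fixed and the signal is chosen independently of the matrix.
\begin{itemize}
\item[1.] Let $p\in(0,2]$, $k\to\infty$ and $n/k\to\infty$. The threshold for finding all but $o(k)$ significant entries with a list of length $O(k)$ is $pk\log(n/k)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound covers all nonadaptive schemes. It is met within any fixed factor $1+\epsilon$ in polynomial time.
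\item[2.] The upper bound follows from an inequality for arbitrary vectors. Let $n/m\to\infty$ and $m/\log(n/m)\to\infty$. With high probability, the $\ell_2$ error of the method falls at a linear rate to at most $(1+\epsilon)(n/m)^{j/m}$ times the best $j$-term error, for all $j=O(m/\log(n/m))$ at once (Theorem~\ref{thm:global}).
\item[3.] We find the exact asymptotic $\ell_\infty$ error on $\Omega$ for $\log n\ll m=n^{o(1)}$. In the regime of item~2, we reduce the error~\eqref{eq:l1} by the factor $(1+\epsilon)(p/2)^{1/p}$. In the regime of item~1 with $p\le1$, we obtain $\ell_p$ instance optimality from $\lceil pk\log(n/k)\rceil$ measurements (Section~\ref{sec:errors}).
\end{itemize}

\section{Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The number of nonzero entries of $\bx$ is $\|\bx\|_0$. For $S\subset[n]$, we write $\R^S$ for the vectors supported in $S$, $\bx_S$ for the projection of $\bx$ onto $\R^S$, and $\bm 1_S$ for the indicator vector. Let $\sigma_j(\bx)_p$ be the $\ell_p$ (quasi)norm of $\bx$ after its $j$ largest entries in magnitude are deleted, and abbreviate $\sigma_j=\sigma_j(\bx)_2$. Running times count real arithmetic operations and comparisons.

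A \emph{scheme} with $m$ measurements consists of a random matrix $A\in\R^{m\times n}$ and a measurable decoder. The decoder receives $A\bx$ and may use $A$ and further randomness. All randomness is independent of $\bx$.

\begin{definition}\label{def:success}
Fix $p\in(0,2]$, and let $k=k(n)$ satisfy $k\to\infty$ and $n/k\to\infty$. An index $i$ is \emph{significant} if $|x_i|\ge\tau:=(r/k)^{1/p}$. A sequence of schemes is \emph{successful} if there are a constant $C$ and numbers $\alpha_n\to0$ with the following property. For every $\bx\in\Omega$, with probability at least $1-\alpha_n$, the decoder returns at most $Ck$ indices and omits at most $\alpha_nk$ significant ones.
\end{definition}

The algorithm is analyzed in the regime
\begin{equation}\label{eq:regime}
L:=\log(n/m)\to\infty,\qquad s:=\frac{m}{2L}\to\infty.
\end{equation}
If $k$ is as above and $m\sim\gamma k\log(n/k)$ with $\gamma>0$ fixed, then~\eqref{eq:regime} holds, $L\sim\log(n/k)$ and $s\sim\gamma k/2$.

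Besides the inequalities of Hoeffding, Chernoff and Bernstein, we use the following fact~\cite[Theorem II.13]{DS}. Let $G$ be an $M\times D$ matrix, $D\le M$, with independent $\mathcal N(0,1/M)$ entries, and let $\xi>0$. With probability at least $1-2\ee^{-\xi}$, all singular values of $G$ lie within
\begin{equation}\label{eq:sv}
(\sqrt D+\sqrt{2\xi})/\sqrt M
\end{equation}
of $1$.

\section{Algorithm description}

The construction has one integer parameter $W\ge20$, which stays fixed as $n\to\infty$. Set
\[
\delta=W^{-1},\quad \phi=W^{-4},\quad N=W^2,\quad R=N+W-1,\quad M=\lfloor m/R\rfloor .
\]
Assign each index in $[n]$ independently and uniformly to one of the groups $G_1,\dots,G_N$, and put $G_c=\emptyset$ for $c\notin[N]$. For $l\in[R]$, let $P_l$ be the coordinate projection onto $G_{l-W+1}\cup\dots\cup G_l$. Let $A_l\in\R^{M\times n}$ have independent $\mathcal N(0,1/M)$ entries in these columns and zeros elsewhere, independently for different $l$. The measurements are $\bm y_l=A_l\bx$, $l\in[R]$, and there are at most $m$ of them. The group $G_c$ is seen by the blocks with $l\in I_c:=\{c,\dots,c+W-1\}$.

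Algorithm~\ref{alg} takes a scaled gradient step for the weighted loss $\sum_lw_l\|\bm y_l-A_l\bz\|^2$ and then thresholds. The weights come from linearizing a smoothed version of $\sum_l\log\|\bm y_l-A_l\bz\|^2$ in the squared residuals. The method does not use $p$ or $r$. If all measurements vanish, it returns $\bm0$.

\begin{algorithm}[htbp]
\caption{Iteratively Reweighted Thresholding (IRT)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(A_l,\bm y_l)_{l\in[R]}$ and $T\ge1$. Set $\bz^0=\bm0$ and $Q_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $\bm\rho_l=\bm y_l-A_l\bz^t$ and $Q_t=\max\{Q_{t-1}/2,\ \sum_l\|\bm\rho_l\|^2\}$.
\STATE Set $w_l=(\|\bm\rho_l\|^2+\phi Q_t)^{-1}$, $\omega_c=\sum_{l\in I_c}w_l$ and $\lambda_c^2=2L/(M\omega_c)$.
\STATE For $c\in[N]$ and $i\in G_c$, set $u_i=z_i^t+\omega_c^{-1}\sum_{l\in I_c}w_l(A_l^T\bm\rho_l)_i$.
\STATE For $i\in G_c$, set $z^{t+1}_i=u_i$ if $|u_i|>(1+2\delta)\lambda_c$, and $z_i^{t+1}=0$ otherwise.
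\STATE If $\|\bz^{t+1}\|_0>2W^6s$, stop and return $\hat\bx=\bz^{t+1}$.
\ENDFOR
\STATE Return $\hat\bx=\bz^T$.
\end{algorithmic}
\end{algorithm}

An iteration costs $O(mn)$ operations. We have $R/s\le 2L/M=(1+o(1))R/s$ and $\phi Q_t\le w_l^{-1}\le(1+\phi)Q_t$. Hence, for large $n$,
\begin{equation}\label{eq:lambda}
\phi Q_t/s\le\lambda_c^2\le 2WQ_t/s .
\end{equation}

\section{Convergence analysis}

We begin with the lower bound that any scheme must obey. We then control a single iteration of IRT, and finally its whole trajectory.

\subsection{A necessary number of measurements}

Let $q\in(0,1)$ and $h\in[n]$. Let $S_0,S_1,\dots$ be independent uniform $h$-element subsets of $[n]$, and let $Z$ be independent of them and uniform on $[0,n^{-1/p}]^n$. Thus $\|Z\|\le\|Z\|_p\le1$. For $K\ge1$, put
\[
X_K=\sum_{t=0}^{K-1}q^t\,\bm1_{S_t}+q^KZ .
\]
The next lemma, proved in Appendix~\ref{app:info}, expresses that a measurement carries at most $\log(1/q)$ nats per scale.

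\begin{lemma}\label{lem:info}
Let $\alpha,\beta\in(0,1)$ and $\Lambda>0$. Suppose that a scheme with $m$ measurements has the following property for every $K\ge1$. On input $X_K$, with probability at least $1-\alpha$, it returns at most $\Lambda h$ indices and omits at most $\beta h$ elements of $S_0$. Then
\[
m\log(1/q)\ge(1-\alpha-\beta)\,h\log(n/h)-(\Lambda+2)h .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
In the setting of Definition~\ref{def:success}, every successful sequence of schemes satisfies $m\ge(1-o(1))\,pk\log(n/k)$.
\end{theorem}

\begin{proof}
By scaling, assume $r=k$, so that $\tau=1$. Fix $\eta\in(0,1)$, and take $q^p=1-\eta$ and $h=\lfloor\eta(1-\eta)k\rfloor$. Put $Y=X_K-q^KZ$. If $p\le1$, subadditivity gives $\|Y\|_p^p\le h/\eta\le(1-\eta)k$. If $1<p\le2$, apply in each coordinate the inequality
\[
\Big(\sum_ta_t\Big)^p\le\sum_ta_t^p+\sum_{t\ne t'}a_ta_{t'}^{p-1},\qquad a_t\ge0 .
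\]
The first terms add up to at most $(1-\eta)k$. The cross terms have total expectation $O(h^2/n)=o(k)$. In both cases $X_K\in\Omega$ with probability $1-o(1)$, uniformly in $K$.

Every element of $S_0$ is significant. Lemma~\ref{lem:info} therefore applies with $\alpha,\beta=o(1)$ and $\Lambda=O(1)$, and gives
\[
\frac mp\log\frac1{1-\eta}\ge(1-o(1))\,\eta(1-\eta)\,k\log(n/k).
\]
Let $\eta\to0$.
\end{proof}

\subsection{Well-posedness}

Assume~\eqref{eq:regime} and fix $\bx\ne\bm0$. By symmetry we may assume $|x_1|\ge|x_2|\ge\cdots$. Let $d=d(n)$ be any positive integers with
\begin{equation}\label{eq:d}
d=o(s),\qquad s=o(dL).
\end{equation}
The choice $d=\lceil s/\sqrt L\rceil$ is always allowed, and $d=1$ is allowed if $s=o(L)$. This number occurs only in the analysis. Define
\[
J=\lceil3W^6s\rceil,\qquad H=[J],\qquad V=\R^H+\operatorname{span}(\bx),\qquad D_l=A_l^TA_l-P_l .
\]
In the rest of this section, $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $W$, but they are uniform in $\bx$ and in the iteration number. All the probability we need is contained in the next lemma, which is proved in Appendix~\ref{app:gauss}.

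\begin{lemma}\label{lem:gauss}
There is $c_0=c_0(W)>0$ such that, with probability at least $1-\ee^{-c_0s}$, the following hold for all $l\in[R]$ and $c\in[N]$.
\begin{enumerate}
\item[(a)] $|\langle\ba,D_l\be\rangle|\le O(L^{-1/2})\|P_l\ba\|\|P_l\be\|$ for all $\ba,\be\in V$.
\item[(b)] $|\langle\ba,D_l\be\rangle|\le O(\sqrt{d/s})\|P_l\ba\|\|P_l\be\|$ whenever $\ba,\be\in V+\R^S$ and $|S|\le(N+1)d$.
\item[(c)] For all $\be\in V$, all probability vectors $(\pi_l)_{l\in I_c}$, and all $S\subset G_c$ with $|S|\le d$,
\[
\Big\|\sum_{l\in I_c}\pi_l(D_l\be)_S\Big\|\le\sqrt{\frac{2dL}M}\bigg[\Big(\sum_{l\in I_c}\pi_l^2\|P_l\be\|^2\Big)^{1/2}+o(1)\|\be\|\bigg].
\]
\item[(d)] $\big||G_c\cap[i]|-i/N\big|\le W^{-13}(i+s)$ for all $i\in[n]$.
\end{enumerate}
\end{lemma}

From now on we work on this event. Call iteration $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
\|\bz^t\|_0\le2W^6s,\qquad\|\bz^t_{H^c}\|_0\le N(d-1),\qquad\|\bz^t_{H^c}\|^2\le8NW(d/s)Q_t .
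\end{equation}
Iteration $0$ is regular. Also $Q_0>0$ by (a), so every $Q_t$ is positive. Define
\[
E^t_c=\|(\bx-\bz^t)_{G_c}\|^2,\qquad\psi(\theta)=\sum_{i:\,x_i^2\le\theta}x_i^2,\qquad\mu=\frac{s}{(1+8\delta)N}.
\]
For $E\in\R^N_+$, write $|E|=\sum_cE_c$ and $v_l(E)=\sum_{c=l-W+1}^lE_c$, where $E_c=0$ for $c\notin[N]$.

\begin{lemma}\label{lem:step}
Suppose that iteration $t$ is regular, and put $\theta_c=(1+3\delta)^2\lambda_c^2$.
\begin{enumerate}
\item[(a)] We have $\sum_l\|\bm\rho_l\|^2\le2W|E^t|$, $\ \theta_c\le3WQ_t/s$, and
\[
\theta_c^{-1}\ge\mu\sum_{l\in I_c}\big(v_l(E^t)+\phi Q_t\big)^{-1}.
\]
\item[(b)] There is a set $\mathcal X$ with $|\mathcal X|\le(N+1)(d-1)$ such that $|x_i-z_i^{t+1}|^2\le\theta_c$ for all $i\in G_c\setminus\mathcal X$. If such an index has $z_i^{t+1}\ne0$, then $i\in H$ and $|x_i|\ge\lambda_c$.
\item[(c)] $E_c^{t+1}\le\frac{1+\delta}N\psi(\theta_c)+\phi Q_t$ for all $c\in[N]$.
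\item[(d)] If iteration $t+1$ takes place, then it is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q=Q_t$ and $\be=\bx-\bz^t=\be^\circ-\bb$, where $\be^\circ=\bx-\bz^t_H\in V$ and $\bb=\bz^t_{H^c}$.

(a) By Lemma~\ref{lem:gauss}(b),
\begin{equation}\label{eq:res}
\|\bm\rho_l\|^2=(1+o(1))\|P_l\be\|^2=(1+o(1))\,v_l(E^t).
\end{equation}
The claims follow from $\sum_lv_l(E^t)=W|E^t|$, from~\eqref{eq:lambda}, and from $(1+3\delta)^2R/N<1+8\delta$.

(b) Summing~\eqref{eq:res} gives $\|\be\|^2\le Q$. By~\eqref{eq:regular}, $\|\bb\|=o(\sqrt Q)$, and so $\|\be^\circ\|=O(\sqrt Q)$. At least $W^6s$ coordinates of $\bz^t$ in $H$ vanish, whence $Q\ge W^6s\,x_J^2$. With~\eqref{eq:lambda}, this gives
\begin{equation}\label{eq:small}
|x_i|\le\delta\min_c\lambda_c\qquad(i\notin H).
\end{equation}
Put $\bg=\bm u-\bx$. On $G_c$ we have $\bg=\sum_{l\in I_c}\pi_lD_l\be$ with $\pi_l=w_l/\omega_c$. By~\eqref{eq:res}, $\sum_{l\in I_c}\pi_l^2\|P_l\be\|^2\le(1+o(1))/\omega_c$. Apply Lemma~\ref{lem:gauss}(c) to $\be^\circ$ and Lemma~\ref{lem:gauss}(b) to $\bb$. For $S\subset G_c$ with $|S|\le d$, we obtain
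\begin{equation}\label{eq:gS}
\|\bg_S\|\le(1+o(1))\sqrt d\,\lambda_c+o\big(\sqrt{dQ/s}\big)\le(1+\delta)\sqrt d\,\lambda_c .
\end{equation}
Parts (a) and (b) of the same lemma, together with~\eqref{eq:d} and~\eqref{eq:lambda}, give
\begin{equation}\label{eq:gH}
\|\bg_H\|\le O\big(\sqrt{Q/L}\big)+O\big(\sqrt{d/s}\big)\|\bb\|=o\big(\sqrt d\,\min_c\lambda_c\big).
\end{equation}

Call $i$ selected if $z_i^{t+1}\ne0$. By~\eqref{eq:small}, a selected $i\in G_c\setminus H$ has $|g_i|>(1+\delta)\lambda_c$. By~\eqref{eq:gS}, each group has at most $d-1$ such indices. By~\eqref{eq:gH}, at most $d-1$ indices $i\in H$ have $|g_i|>\delta\lambda_c$, where $c$ is the group of $i$. Let $\mathcal X$ consist of the indices of these two kinds.

Now let $i\in G_c\setminus\mathcal X$. If $i$ is selected, then $i\in H$, its error is $|g_i|\le\delta\lambda_c$, and $|x_i|\ge|u_i|-|g_i|\ge\lambda_c$. If it is not selected, its error is $|x_i|$. This is at most $(1+3\delta)\lambda_c$ for $i\in H$ and at most $\delta\lambda_c$ otherwise.

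(c) The selected indices contribute $o(Q)$ to $|E^{t+1}|$, by~\eqref{eq:gS} and~\eqref{eq:gH}. So do the unselected indices in $\mathcal X$, since they lie in $H$, number less than $d$, and satisfy $|x_i|\le2\lambda_c+|g_i|$. Therefore
\[
E_c^{t+1}\le\int_0^{\theta_c}\big|\{i\in G_c\mid y<x_i^2\le\theta_c\}\big|\,dy+o(Q).
\]
The set $\{i\mid y<x_i^2\le\theta_c\}$ is an interval $(i_0,i_1]$ with $i_0\le J$, by~\eqref{eq:small}. By Lemma~\ref{lem:gauss}(d), it has at most
\[
(N^{-1}+W^{-13})(i_1-i_0)+2W^{-13}(J+s)
\]
elements in $G_c$. The integral of the first term is at most $(1+\delta)\psi(\theta_c)/N$. That of the second is at most $24W^{-6}Q\le\phi Q/2$.

(d) The first condition in~\eqref{eq:regular} is enforced by the stopping rule, and the second was shown in (b). By~\eqref{eq:small} and~\eqref{eq:gS},
\[
\|\bz^{t+1}_{H^c}\|^2\le\sum_c(1+2\delta)^2d\lambda_c^2\le4NW(d/s)Q_t .
\]
The third condition follows because $Q_{t+1}\ge Q_t/2$.
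\end{proof}

\subsection{Global convergence}

Lemma~\ref{lem:step} reduces the analysis to a deterministic recursion. Put $\zeta=2W\phi=2W^{-3}$. For nonzero $E\in\R_+^N$, define
\[
\Theta_c(E)=\Big[\mu\sum_{l\in I_c}\frac1{v_l(E)+\zeta|E|}\Big]^{-1},\qquad
\Tcal_c(E)=\frac{1+\delta}N\psi\big(\Theta_c(E)\big)+\zeta|E| .
\]
Both maps are nondecreasing in each coordinate of $E$. For $\kappa>0$, let
\[
\Delta_\kappa(\bx)=\min_{0\le j\le\kappa s}\ee^{j/(2s)}\sigma_j=\min_{0\le j\le\kappa s}(n/m)^{j/m}\,\sigma_j(\bx)_2 .
\]
The next lemma shows that the recursion cannot stall much above this level.

\begin{lemma}\label{lem:sat}
Given $\epsilon,\kappa>0$, the following holds for all sufficiently large $W$. If $E\in\R^N_+$ is nonzero and
\begin{equation}\label{eq:stall}
E_c\le\Tcal_c(E)+\zeta|E|\qquad\text{for all }c\in[N],
\end{equation}
then $|E|$ and $s\max_c\Theta_c(E)$ are both at most $(1+\epsilon)^2\Delta_\kappa(\bx)^2$.
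\end{lemma}

\begin{proof}
Fix $0\le j\le\kappa s$. Let $\bar\Theta_c=\max\{\Theta_{c'}(E)\mid1\le c'\le\min(c,N)\}$ for $c\ge1$, and let $\bar\Theta_c=0$ for $c\le0$. For integers $c$ and $l$, define
\[
F_c=3\zeta|E|+\frac{1+\delta}N\Big(\sigma_j^2+\sum_{i\le j:\ x_i^2\le\bar\Theta_c}x_i^2\Big),\qquad f_l=\sum_{c=l-W+1}^lF_c .
\]
Both sequences are positive and nondecreasing, with $f_0=WF_0$ and $f_R=WF_N$. By~\eqref{eq:stall}, $F_c\ge E_c+\zeta|E|$, and hence $f_l\ge v_l(E)+\zeta|E|$. Since $f_l$ is nondecreasing, it follows that
\begin{equation}\label{eq:mono}
\bar\Theta_c^{-1}\ge\mu\sum_{l\in I_c}f_l^{-1}\qquad(c\in[N]).
\end{equation}

Each $i\le j$ contributes to at most one increment $F_c-F_{c-1}$, and in that case $x_i^2\le\bar\Theta_c$. Using~\eqref{eq:mono} and exchanging the sums, we get
\[
\frac{(1+\delta)j}N\ge\sum_{c=1}^N\frac{F_c-F_{c-1}}{\bar\Theta_c}\ge\mu\sum_{l=1}^R\frac{F_l-F_{l-W}}{f_l}=\mu\sum_{l=1}^R\frac{f_l-f_{l-1}}{f_l}.
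\]
Because $f_l\le f_{l-1}+F_N$, the $l$th term of the last sum is at least
\[
\frac{f_l-f_{l-1}}{f_{l-1}+F_N}\ge\log\frac{f_l+F_N}{f_{l-1}+F_N}.
\]
These logarithms telescope. With $a=(1+\delta)(1+8\delta)j/s$, we obtain $(W+1)F_N\le\ee^a(WF_0+F_N)$, and so $F_N\le\ee^a(F_0+\delta F_N)$.

Now $|E|\le NF_N$ and $\zeta N=2\delta$ give $F_0\le(1+\delta)\sigma_j^2/N+6\delta F_N$. For large $W$ we conclude that
\[
|E|\le NF_N\le\frac{(1+\delta)\ee^a}{1-7\delta\ee^a}\,\sigma_j^2 .
\]
Moreover,~\eqref{eq:mono} and $f_l\le WF_N$ give $s\bar\Theta_N\le(1+8\delta)NF_N$. As $W\to\infty$, the displayed fraction divided by $\ee^{j/s}$ tends to $1$, uniformly in $j/s\le\kappa$. Minimizing over $j$ completes the proof.
\end{proof}

We can now state the convergence result for IRT.

\begin{theorem}\label{thm:global}
Given $\epsilon,\kappa>0$, there are $W$ and $c_0>0$ with the following property. Assume~\eqref{eq:regime} and~\eqref{eq:d}, and let $n$ be large. For each $\bx\in\R^n$, with probability at least $1-\ee^{-c_0s}$, the output of IRT satisfies, for every $T\ge1$,
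\[
\|\hat\bx\|_0\le4W^6s,\qquad\|\bx-\hat\bx\|\le\Gamma,
\]
\[
\big|\{i\mid|x_i-\hat x_i|>\Gamma/\sqrt s\}\big|\le(N+1)(d-1),
\]
where $\Gamma=\max\big\{(1+\epsilon)\Delta_\kappa(\bx),\ W^2\ee^{-T/(2W^3)}\|\bx\|\big\}$.
\end{theorem}

\begin{proof}
The case $\bx=\bm0$ is trivial. Otherwise every iteration is regular, by Lemma~\ref{lem:step}(d). The support of $\hat\bx$ lies in $H\cup\mathcal X$, which proves the first bound. For the other two we distinguish two cases.

Case (i): the stopping rule is never triggered. Define
\[
\bar E_c^0=\|\bx\|^2\quad(c\in[N]),\qquad\bar E^{t+1}=\tfrac12\big(\bar E^t+\Tcal(\bar E^t)\big).
\]
We have $\Tcal_c(\bar E^0)\le((1+\delta)/N+2\delta)\|\bx\|^2\le\bar E_c^0$. Monotonicity and induction give $\Tcal(\bar E^t)\le\bar E^{t+1}\le\bar E^t$ for all $t$. Also $\bar E^{t+1}\ge\bar E^t/2$.

We claim that $E^t\le\bar E^t$ and $Q_t\le2W|\bar E^t|$. For $t=0$ this follows from Lemma~\ref{lem:step}(a). Suppose that it holds at $t$. Then $\phi Q_t\le\zeta|\bar E^t|$, so Lemma~\ref{lem:step}(a),(c) give
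\[
\theta_c\le\Theta_c(\bar E^t),\qquad E^{t+1}\le\Tcal(\bar E^t)\le\bar E^{t+1}.
\]
Furthermore, $Q_{t+1}\le\max\{W|\bar E^t|,\,2W|E^{t+1}|\}\le2W|\bar E^{t+1}|$. This proves the claim.

By the claim and Lemma~\ref{lem:step}(b), it suffices to bound $|\bar E^{T-1}|$ and $s\max_c\Theta_c(\bar E^{T-1})$ by $\Gamma^2$. If some $\bar E^t$ with $t\le T-1$ satisfies~\eqref{eq:stall}, this follows from Lemma~\ref{lem:sat} and monotonicity. If none does, then at each step some coordinate decreases by more than $\zeta|\bar E^t|/2$. Hence
\[
|\bar E^{T-1}|\le(1-W^{-3})^{T-1}W^2\|\bx\|^2 .
\]
Since $s\Theta_c(E)\le2W|E|$ for every $E$, both bounds follow.

Case (ii): the stopping rule is triggered at iteration $t$. Take $W\ge\kappa+1$. By Lemma~\ref{lem:step}(b) and~\eqref{eq:lambda}, at least $(W^6+\kappa)s$ indices have $x_i^2\ge\phi Q_t/s$. Thus $\sigma_j^2\ge W^2Q_t$ for all $j\le\kappa s$. Lemma~\ref{lem:step}(a),(c) then give $s\theta_c\le3\delta\sigma_j^2$ and
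\[
|E^{t+1}|\le(1+\delta)\big(\sigma_j^2+j\max_c\theta_c\big)+N\phi Q_t\le\big((1+\delta)(1+3\kappa\delta)+\delta^4\big)\sigma_j^2 .
\]
Take the $j$ that attains $\Delta_\kappa(\bx)$. For large $W$, both $s\theta_c$ and $|E^{t+1}|$ are at most $\Gamma^2$, and Lemma~\ref{lem:step}(b) finishes the proof.
\end{proof}

In particular, if $\bx\in\Omega$ has at most $\kappa s$ nonzero entries, then $\Delta_\kappa(\bx)=0$ and the output converges linearly to $\bx$. The limit is a global solution of the $\ell_p$-constrained least squares problem of~\cite{WYJ} for this matrix.

\section{Recovery on the $\ell_p$ ball}

We now combine Theorem~\ref{thm:global} with a bound for $\Delta_\kappa$ on $\Omega$. The extremal vectors for this bound decay geometrically, like the vectors in the proof of Theorem~\ref{thm:lower}. This is why the two constants agree.

\subsection{The threshold}

\begin{lemma}\label{lem:geo}
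Fix $p\in(0,2]$ and $\kappa>0$, and let $s\to\infty$. Uniformly over $\bx$ and integers $0\le j_0\le\kappa s/2$,
\[
\Big(\frac{\Delta_\kappa(\bx)}{\sqrt s}\Big)^p\le(1+o(1))\,\frac{\ee^{pj_0/(2s)}}{1-\ee^{-p\kappa/4}}\cdot\frac p{2s}\,\sigma_{j_0}(\bx)_p^p .
\]
\end{lemma}

\begin{proof}
Order $\bx$ by decreasing magnitude, assume $\Delta=\Delta_\kappa(\bx)>0$, and put $K=\lfloor\kappa s/2\rfloor$. Let $b_i=x_{j_0+i}^2$, keeping only the positive terms. There are more than $K$ of them. Put
\[
\beta_i=\Delta^2\ee^{-(j_0+i-1)/s}(1-\ee^{-1/s})\quad(i\le K),\qquad\beta_i=0\quad(i>K).
\]
The definition of $\Delta$ gives $\sum_{i>j}\beta_i\le\sum_{i>j}b_i$ for every $j\ge0$. The numbers $\gamma_i=\frac p2b_i^{p/2-1}$ are positive and nondecreasing. With $\gamma_0=0$, concavity and summation by parts give
\[
\sum_i\big(\beta_i^{p/2}-b_i^{p/2}\big)\le\sum_i\gamma_i(\beta_i-b_i)=\sum_{j\ge0}(\gamma_{j+1}-\gamma_j)\sum_{i>j}(\beta_i-b_i)\le0 .
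\]
Finally, $\sum_ib_i^{p/2}=\sigma_{j_0}(\bx)_p^p$, and the geometric series equals
\[
\sum_i\beta_i^{p/2}=(1+o(1))\,\Delta^ps^{-p/2}\,\ee^{-pj_0/(2s)}\,\frac{2s}p\,(1-\ee^{-p\kappa/4}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $p\in(0,2]$ and $\epsilon>0$. Let $k\to\infty$, $n/k\to\infty$, $\tau=(r/k)^{1/p}$ and $m=\lceil(1+\epsilon)pk\log(n/k)\rceil$.
\begin{enumerate}
\item[(a)] For a suitable fixed $W$, IRT returns in $O(mn\log k)$ operations a vector $\hat\bx$ with the following properties. For each $\bx\in\Omega$, with probability $1-o(1)$ uniformly in $\bx$, we have $\|\hat\bx\|_0=O(k)$, $\|\bx-\hat\bx\|^2=O(k\tau^2)$, and $|x_i-\hat x_i|<\tau$ for all but $o(k)$ indices. In particular, returning the support of $\hat\bx$ is successful.
\item[(b)] Suppose also that $\log k=o(\log n)$. Then a scheme made of parallel copies of IRT has the same properties with at most $m$ measurements, and $|x_i-\hat x_i|<\tau$ holds for every $i$.
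\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $p/(2s)\sim1/((1+\epsilon)k)$. Use Lemma~\ref{lem:geo} with $j_0=0$ and $\kappa$ large, and Theorem~\ref{thm:global} with a small accuracy parameter and $d=\lceil s/\sqrt L\rceil$. The first term in $\Gamma$ is then less than $\tau\sqrt s$. Since $\|\bx\|\le r^{1/p}=k^{1/p}\tau$, so is the second for some $T=O(\log k)$. All the claims follow. Indeed, a significant index outside the support of $\hat\bx$ has error at least $\tau$.

(b) Put $k_0=\sqrt{\log k\,\log n}$ and $B=\lceil k/k_0\rceil$. Assign the indices independently and uniformly to $B$ buckets. Let $\bx^{(b)}\in\R^n$ be the restriction of $\bx$ to bucket $b$. Measure and decode each $\bx^{(b)}$ with an independent copy of the scheme having $\lfloor m/B\rfloor$ rows. Keep only the coordinates in bucket $b$ of the resulting estimate.

The parameters~\eqref{eq:regime} of a copy satisfy $L'\sim\log n$ and $s'\sim s/B\to\infty$. Since $k/B\le k_0$, we have $s'=o(L')$, so $d=1$ is allowed. Also $\log B=o(s')$, because either $B=1$ or $k/B\ge k_0/2$. By a union bound, Theorem~\ref{thm:global} holds for all copies at once with probability $1-o(1)$, with no exceptional indices.

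Fix a small $\eta>0$, and let $Y$ index the $\lceil\eta s\rceil$ largest entries of $\bx$. Outside $Y$ we have $|x_i|^p\le r/(\eta s)$. By Chernoff's inequality there is $c_1>0$ such that, with probability at least $1-2B\ee^{-c_1s'}$, each bucket contains at most $2\eta s'$ elements of $Y$ and satisfies $\|\bx^{(b)}_{Y^c}\|_p^p\le(1+\eta)r/B$. Lemma~\ref{lem:geo} with $j_0=\lfloor2\eta s'\rfloor$ gives
\[
\Big(\frac{\Delta_\kappa(\bx^{(b)})}{\sqrt{s'}}\Big)^p\le(1+o(1))\,\frac{(1+\eta)\ee^{p\eta}}{1-\ee^{-p\kappa/4}}\cdot\frac{\tau^p}{1+\epsilon}.
\]
Choose $\eta$ small and the other parameters as in (a). Then $\Gamma<\tau\sqrt{s'}$ in every copy. Adding up the supports, the squared errors and the costs completes the proof.
\end{proof}

\subsection{Error bounds}\label{sec:errors}

Below, a scheme \emph{attains} a bound if the bound holds with probability $1-o(1)$ for each fixed signal, uniformly over the stated class of signals.

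\begin{corollary}\label{cor:sup}
Fix $p\in(0,2]$ and $\epsilon\in(0,\frac12)$. Suppose $m/\log n\to\infty$ and $\log m=o(\log n)$, and put $\tau_*=(pr\log(n/m)/m)^{1/p}$. A polynomial-time scheme with $m$ measurements attains $\ell_\infty$ error at most $(\frac12+\epsilon)\tau_*$ on $\Omega$. No scheme with $m$ measurements attains $(\frac12-\epsilon)\tau_*$.
\end{corollary}

\begin{proof}
Fix a small $\eta>0$. Apply Theorem~\ref{thm:upper}(b) with accuracy $\eta$ and $k=\lfloor(1-\eta)m/(pL)\rfloor$. The error $\be=\bx-\hat\bx$ has $\|\be\|_\infty<\tau$ and $\|\be\|^2=O(k\tau^2)$, and $m_1\ge\eta^2m/2$ rows remain unused. Fill them with an independent matrix $A'$ of i.i.d.\ $\mathcal N(0,1/m_1)$ entries. Compute $\hat\be=A'^T(A'\bx-A'\hat\bx)$.

By Bernstein's inequality, $|\hat e_i-e_i|\ge\eta\tau$ has conditional probability at most $2\ee^{-c_2m_1/k}\le2\ee^{-c_3L}$, with constants $c_2,c_3>0$. Only $O(k)$ indices have $|e_i|>\eta\tau$, and $\log k=o(L)$. So with probability $1-o(1)$, $\hat e_i$ has the sign of $e_i$ at all of them. The vector $\hat\bx+\frac\tau2\operatorname{sgn}(\hat\be)$ then has $\ell_\infty$ error at most $(\frac12+\eta)\tau$. As $\tau\sim(1-\eta)^{-1/p}\tau_*$, the upper bound follows.

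For the lower bound, take $k=\lceil(1+\eta)m/(pL)\rceil$, with $\eta$ so small that $(\frac12-\epsilon)\tau_*\le(\frac12-\eta)\tau$ for large $n$. Given an estimate with this error, list the indices at which it has magnitude at least $\tau/2$. The list contains every significant index. Each listed index has $|x_i|\ge\eta\tau$, so the list has at most $k\eta^{-p}$ elements. This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:l2}
Fix $p\in(0,2]$ and $\epsilon>0$, and assume~\eqref{eq:regime}. With a suitable fixed $W$ and $O(\log s)$ iterations, IRT attains on $\Omega$ the bound
\[
\|\bx-\hat\bx\|\le(1+\epsilon)\,(p/2)^{1/p}\,r^{1/p}\big(2\log(n/m)/m\big)^{1/p-1/2}.
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:global}, Lemma~\ref{lem:geo} with $j_0=0$ and $\kappa$ large, and $\|\bx\|\le r^{1/p}$.
\end{proof}

For $p=1/2$, this error is $(1+\epsilon)/16$ times~\eqref{eq:l1}. The last corollary gives an efficient counterpart, for a fixed signal, of the measurement rate of global $\ell_p$ minimization.

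\begin{corollary}\label{cor:lp}
Fix $p\in(0,1]$. Let $k\to\infty$, $n/k\to\infty$ and $0<\nu=o(1)$. With $m=\lceil pk\log(n/k)\rceil$, a suitable fixed $W$ and $O(\log(k/\nu))$ iterations, the vector $\tilde\bx$ formed by the $k$ largest entries of the output of IRT attains on $\R^n$ the bound
\begin{equation}\label{eq:lp}
\|\bx-\tilde\bx\|_p^p\le10\,\sigma_k(\bx)_p^p+\nu\|\bx\|_p^p .
\end{equation}
Every scheme with $k$-sparse output that attains~\eqref{eq:lp} has $m\ge\frac15pk\log(n/k)$ for large $n$.
\end{corollary}

\begin{proof}
Here $s\sim pk/2$, so $s\le k$ for large $n$. Apply Lemma~\ref{lem:geo} with $j_0=k$ and $\kappa$ large. Since $\ee<3$, Theorem~\ref{thm:global} shows that $\be=\bx-\hat\bx$ satisfies
\[
k^{1-p/2}\|\be\|^p\le3\sigma_k(\bx)_p^p+\tfrac\nu3\|\bx\|_p^p .
\]
Let $S$ and $S^*$ index the $k$ largest entries of $\hat\bx$ and of $\bx$. We have $\|\hat\bx_{S^*\setminus S}\|_p\le\|\hat\bx_{S\setminus S^*}\|_p$. Subadditivity and H\"older's inequality then give
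\[
\|\bx-\tilde\bx\|_p^p\le\sigma_k(\bx)_p^p+\|\be_S\|_p^p+\|\be_{S\triangle S^*}\|_p^p\le\sigma_k(\bx)_p^p+3k^{1-p/2}\|\be\|^p,
\]
which proves~\eqref{eq:lp}.

For the lower bound, take $h=k$ and $q^p=1/41$ in Lemma~\ref{lem:info}. Then $\sigma_k(X_K)_p^p\le k/40+1$ and $\|X_K\|_p^p\le2k$. Each element of $S_0$ outside the support of the output adds at least $1$ to the left side of~\eqref{eq:lp}. So the lemma applies with $\alpha=o(1)$, $\beta=\frac14+o(1)$ and $\Lambda=1$. It remains to note that $3/(4\log41)>1/5$.
\end{proof}

\section{Conclusions}

For fixed $p\in(0,2]$, as $k\to\infty$ and $n/k\to\infty$, the threshold for locating almost all significant entries of a vector in the $\ell_p$ ball is $pk\log(n/k)$ nonadaptive random measurements. A reweighted first-order method comes within any fixed factor of it. For this task, the nonconvexity of the ball therefore costs nothing in the leading constant.

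The guarantees hold for each fixed signal, and not for all signals with one matrix. They use noiseless measurements and a designed matrix, and they do not apply to the i.i.d.\ Gaussian matrices in the experiments of~\cite{WYJ}. The constants were chosen to simplify the proofs and are too large for practical use. We do not claim that the $\ell_2$ constant in Corollary~\ref{cor:l2} is optimal.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:info}}\label{app:info}

\begin{proof}
Let $\varpi$ denote all the randomness of the scheme, and let $\mathsf I_K=\mathsf I(S_0;AX_K\mid\varpi)$ be the conditional mutual information.

We first bound $\mathsf I_K$ from below. Given a list $\hat S$ of at most $\Lambda h$ indices, at most $2^{\Lambda h}(\ee n/(\beta h))^{\beta h}$ sets have no more than $\beta h$ elements outside $\hat S$. Conditioning on whether the decoder succeeds, as in Fano's inequality, we bound the conditional entropy by
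\[
\mathsf H(S_0\mid\hat S)\le\log2+\alpha\log\binom nh+\Lambda h\log2+\beta h\log\frac{\ee n}{\beta h}.
\]
The list is a function of $(AX_K,\varpi)$, and $\varpi$ is independent of $S_0$. Using $\binom nh\ge(n/h)^h$ and $\beta\log(\ee/\beta)\le1$, we obtain
\begin{equation}\label{eq:fano}
\mathsf I_K\ge\mathsf I(S_0;\hat S)\ge(1-\alpha-\beta)h\log(n/h)-(\Lambda+2)h .
\end{equation}

For an upper bound, fix $\varpi$. Mutual information depends only on the row space of $A$, so we may assume that $A$ has $m'\le m$ orthonormal rows. The vector $AX_K$ lies in a ball of radius $\sqrt h/(1-q)+1$. Its differential entropy is therefore bounded above independently of $K$ and $A$. Each section of the support of $Z$ lies in a unit ball, so the density of $AZ$ is at most $(2n^{1/p})^n$. Hence the differential entropy of $q^KAZ$ is at least $-Km\log(1/q)-n\log(2n^{1/p})$. Subtracting, and averaging over $\varpi$, gives
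\[
\mathsf I(S_0,\dots,S_{K-1};AX_K\mid\varpi)\le Km\log(1/q)+C,
\]
where $C$ does not depend on $K$.

Expand the left side by the chain rule. Given $S_0,\dots,S_{t-1}$, we can subtract their contribution from $AX_K$ and divide by $q^t$. This shows that the term of $S_t$ equals $\mathsf I_{K-t}$. Thus $\mathsf I_1+\dots+\mathsf I_K\le Km\log(1/q)+C$. Insert~\eqref{eq:fano}, divide by $K$, and let $K\to\infty$ with $n$ fixed.
\end{proof}

\section{Appendix: Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

\begin{proof}
By Hoeffding's inequality, (d) fails for a given pair $(c,i)$ with probability at most $2\exp(-2W^{-26}(i+s))$. Summing over $c$ and $i$ gives a bound that is exponentially small in $s$.

For the other parts, condition on the groups. By~\eqref{eq:d}, $\dim V=O(s)=o(dL)$ and
\begin{equation}\label{eq:count}
\log(\ee n/d)=L+\log(2\ee Ls/d)=(1+o(1))L .
\end{equation}
Apply~\eqref{eq:sv} to the restriction of $A_l$ to $P_lV$, with $\xi=2s$. Since $s/M=O(1/L)$, this gives (a). In (b) there are $\ee^{O(dL)}$ sets $S$, by~\eqref{eq:count}. Apply~\eqref{eq:sv} on each $P_l(V+\R^S)$, with $\xi$ a large constant multiple of $dL$. Since $dL/M=O(d/s)=o(1)$, a union bound gives (b). Both parts fail with probability $O(\ee^{-2s})$.

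For (c), first fix $c$, $\pi$, $S$ and unit vectors $\be\in V$ and $\ba\in\R^S$. For $l\in I_c$, write $\ba=\alpha_lP_l\be+\ba_l$ with $\ba_l\perp P_l\be$, taking $\alpha_l=0$ if $P_l\be=\bm0$. Then
\[
\sum_l\pi_l\langle\ba,D_l\be\rangle=\sum_l\pi_l\alpha_l\langle\be,D_l\be\rangle+\sum_l\pi_l\langle A_l\ba_l,A_l\be\rangle .
\]
We have $|\alpha_l|\|P_l\be\|\le1$. On event (a), the first sum on the right is therefore $O(L^{-1/2})=o(\sqrt{dL/M})$. The vectors $A_l\ba_l$ are independent of each other and of the vectors $A_l\be$. Conditionally on the latter, the second sum is a centered Gaussian with variance at most $M^{-1}\sum_l\pi_l^2\|A_l\be\|^2$. So it exceeds
\[
\Big(\frac{2\xi}M\sum_l\pi_l^2\|A_l\be\|^2\Big)^{1/2}
\]
with probability at most $\ee^{-\xi}$. On event (a) we also have $\|A_l\be\|=(1+o(1))\|P_l\be\|$.

Put $\eta=s/(dL)=o(1)$. Take $\eta$-nets of the unit sphere of $V$, of the probability simplex, and of the unit sphere of each $\R^S$. By~\eqref{eq:count}, the logarithm of the number of resulting tuples $(c,\pi,S,\be,\ba)$ is at most
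\[
d\log(\ee n/d)+O\big(s\log(3/\eta)\big)=(1+o(1))\,dL .
\]
Choose $\xi$ to exceed this bound by $2s$, so that still $\xi=(1+o(1))dL$. On event (a), and outside a further event of probability $\ee^{-2s}$, the sum $\sum_l\pi_l\langle\ba,D_l\be\rangle$ is at most the right side of (c) at all net points. By (b), passing from net points to arbitrary points changes both sides by $O(\eta\sqrt{d/s})=o(\sqrt{dL/M})$. Taking the supremum over $\ba$ and using homogeneity in $\be$ proves (c).
\end{proof}

\end{document}
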